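# A Doubly Exponential Threshold for Training an ELM Network from Its Subnetworks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tu, Zhang, Rachmawati, Rajabally and Huang showed that the output weight of an extreme learning machine (ELM) can be assembled from those of its two halves, at the price of inverting a Schur complement. We determine how many overlapping subnetworks it takes to avoid that price. Let κ bound the condition number, and let N subnetworks of at most half the size be trained in each round. For wide networks there is an all-or-nothing threshold at

$$\log\log N=(\pi^2/8+o(1))\sqrt\kappa .$$

Above it, one round and a fixed linear combination give relative error $e^{-\kappa}$. Below it, every deterministic algorithm needs $\Omega(\sqrt\kappa\log(1/\varepsilon))$ rounds to reach error ε, even with adaptive subnetworks, adaptive targets and an arbitrary merging rule. Conjugate gradients achieves this order without training any subnetwork. We find the threshold for every fixed ratio of subnetwork size to network size.

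## I. Introduction

When a model is too large to train in one piece, it is natural to train parts of it on separate machines. The ELM [2] is a clean setting in which to study this strategy. Its hidden layer is fixed, so training any set of neurons is a ridge regression.

Several ways of combining the parts have been studied. Chen et al. [3] average the subnetworks. For feature-subsampled least squares, averaging is known to act as regularization [4], and Ruben et al. [5] show that it cannot beat one optimally regularized random feature model of the same total size. Tu et al. [1] give an exact merge, $W=Z[W_1;W_2]$, where Z contains the inverse of a Schur complement involving all the neurons. One may hope to replace Z by training more subnetworks, since overlapping random blocks can be arbitrarily better than a fixed partition on particular systems [6].

The closest lower bounds concern other kinds of access. With matrix–vector products, $\Omega(\sqrt\kappa\log(1/\varepsilon))$ steps are needed by deterministic algorithms [7] and, as Dereziński, Epperly and Meyer recently proved, by randomized ones [8]. Related bounds cover coordinate derivatives [9], local optimization on a fixed division of the objective [10], and parallel proximal steps [11]. None allows exact solves on many overlapping blocks of the algorithm's choice. The usual tridiagonal example cannot give our result. Its solution is concentrated on $O(\sqrt\kappa\log(1/\varepsilon))$ coordinates, and one of a singly exponential number of random halves will contain them all.

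In this paper we prove that extra subnetworks save at most a constant factor in the worst case until their number is doubly exponential in $\sqrt\kappa$. At that point one round suffices. The main construction is a *barrier*: a network that passes a signal almost without loss, although each of N prescribed subnetworks passes exactly none of it.

The proof borrows the resisting oracle of [7], the spectral law of two random projections [12], and low-degree interpolation on sparse subsets of the cube in the spirit of [13]. The double exponential comes from the instability of analytic continuation along a strip, quantified by Trefethen [14]. The upper bound uses a duality between linear estimators and analytic functions that is familiar from population recovery [15], [16].

Section II fixes the model. Section III states and proves the theorem, Section IV applies it to training algorithms, and Section V concludes.

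## II. A Brief Review of ELM Training by Subnetworks

Consider an ELM with m hidden neurons, hidden layer matrix H and target vector Y. Its output weight is

$$W=G^{-1}b,\qquad G=H^TH+I/\alpha,\qquad b=H^TY .$$

After scaling, we assume $I\preceq G\preceq\kappa I$ and call such a symmetric matrix *admissible*. The *error* of an estimate $\hat W$ is $\|\hat W-W\|_G/\|W\|_G$, where $\|v\|_G^2=v^TGv$. Its square is the fraction of the attainable decrease in the training objective that $\hat W$ misses. The estimate 0 has error 1.

The identity in [1] holds for all H and Y, and we likewise ask for guarantees over all admissible G and all $b\neq0$. For $\alpha>1$, every such pair arises from $H=(G-I/\alpha)^{1/2}$ and $Y=H^{-1}b$. Repeating and rescaling rows makes the entries of H small. Suitable input samples then produce H for tanh neurons with any linearly independent input weights.

For a set S of neurons, let $G_S^{-1}$ be the inverse of the principal submatrix on S, padded with zeros. The subnetwork S has output weight $G_S^{-1}b$. As in [1], it uses the same α as the whole network.

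Fix $p\in(0,1)$. An algorithm knows m, κ and b. In each *round* it submits at most N requests of the following two kinds:

- *Training:* given any v and any S with $|S|\le pm$, return $G_S^{-1}v$.
- *Multiplication:* given any v, return $Gv$.

Answers are exact. The requests and the final estimate may be arbitrary functions of the answers from earlier rounds. Conjugate gradients uses one multiplication per round and has error at most $2\rho^r$ after r rounds, where

$$\rho=e^{-h}=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad h=\frac{2+o(1)}{\sqrt\kappa}.$$

## III. Relationship between the Number of Subnetworks and the Number of Rounds

Put $\gamma_p=\frac{\pi}{2}\arccos\sqrt p$, so that $\gamma_{1/2}=\pi^2/8$. Throughout, positive constants C and c depend only on p and γ, and κ is sufficiently large in terms of these two parameters.

***Theorem 1.*** *Fix $p\in(0,1)$ and $\gamma>0$.*

*(a) Suppose $\gamma<\gamma_p$, $2\le N\le\exp\exp(\gamma\sqrt\kappa)$, $r\ge1$ and $m\ge r^2\kappa^9N^{C\log N}$. Every deterministic r-round algorithm has, on some admissible instance, error at least*

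$$\frac{\zeta}{1+\sqrt{1-\zeta^2}}\ge\frac\zeta2,\qquad\text{where }\zeta=e^{-Cr/\sqrt\kappa}.$$

*(b) Suppose $\gamma>\gamma_p$ and $m\ge e^{\gamma\sqrt\kappa}$. There are $N\le\exp\exp(\gamma\sqrt\kappa)$ sets $S_i$ of size at most pm, and real numbers $c_i$, such that $\sum_i c_iG_{S_i}^{-1}b$ has error at most $e^{-\kappa}$ on every admissible instance.*

Subsections A–C construct barriers. Subsection D joins them in series to prove (a), and Subsection E proves (b).

### A. The response of a random block

Let G be admissible on a neuron set Ω, and let $x,y\in\mathbb R^\Omega$. We call

$$f(S)=y^TG_{S\cap\Omega}^{-1}x$$

a *response* on Ω, of *cost* $\max(x^TG^{-1}x,\;y^TG^{-1}y)$. We omit the intersection with Ω from now on. Rescaling x and y multiplies f by any real t and its cost by $|t|$. Direct sums add responses on disjoint neuron sets, and the costs at most add.

For $a,q\in[0,1]$, consider the interval of t on which the four numbers $t$, $q-t$, $a-t$ and $1-a-q+t$ are nonnegative. They sum to 1, so on this interval

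$$F(t)=\kappa(q-t)(a-t)-t(1-a-q+t)$$

satisfies $F'\le-1$. Also $F\ge0$ at the left end and $F\le0$ at the right end. The unique root $K(a,q)$ is Plackett's copula [17]. It is smooth and symmetric, with $K(0,q)=0$ and $K(1,q)=q$. Implicit differentiation shows that both partial derivatives lie in $[0,1]$.

The following is a quantitative form of the law in [12].

***Lemma 1.*** *Given $a\in[0,1]$ and subsets $S_1,\dots,S_N$ of L neurons, there is a response f of cost at most 1 with*

$$|f(S_i)-K(a,|S_i|/L)|\le C\kappa^3\sqrt{N/L}\quad\text{for all }i.$$

*Proof.* After changing a by at most $1/L$, assume that $aL$ is a positive integer. Let V consist of the first $aL$ columns of a Haar matrix in $SO(L)$. Take $G=I+(\kappa-1)VV^T$ and $x=y=\sqrt{a\kappa}\,Ve_1$. The cost is a.

Fix S, with coordinate projection $\Pi_S$ and density $q=|S|/L$. Then

$$f(S)=a\kappa\,[Q(I+(\kappa-1)Q)^{-1}]_{11},\qquad Q=V^T\Pi_SV .$$

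By the resolvent identity this is $2\kappa$-Lipschitz in V. A function on $SO(L)$ that is 1-Lipschitz in Frobenius norm has variance at most $C/L$ [18, Ch. 5]. Hence $\operatorname{Var}f(S)\le C\kappa^2/L$.

Let $\Lambda=I+(\kappa-1)\Pi_S$, let R be the orthogonal projection onto the range of $\Lambda^{1/2}V$, and put

$$\tau=\frac1L\sum_{j\in S}R_{jj}=\frac\kappa L\operatorname{tr}\,Q(I+(\kappa-1)Q)^{-1}.$$

This is an average of $aL$ variables distributed as $f(S)$. So $\mathbb E\tau=\mathbb Ef(S)$ and $\operatorname{Var}\tau\le C\kappa^2/L$. Since $0\le R_{jj}\le1$ and $\operatorname{tr}R=aL$, the value τ lies in the interval defining K.

For $j\in S$ and $l\notin S$, rotate V in the $(j,l)$ plane. The derivative of R is

$$(I-R)JR+RJ^T(I-R),\qquad J=\kappa^{1/2}e_je_l^T-\kappa^{-1/2}e_le_j^T .$$

By Haar invariance its $(j,l)$ entry has mean zero, which reads

$$\mathbb E[\kappa(1-R_{jj})R_{ll}-R_{jj}(1-R_{ll})]=(\kappa-1)\,\mathbb ER_{jl}^2 .$$

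Summing over j and l gives $0\le\mathbb EF(\tau)\le\kappa/L$. Now $\mathbb EF(\tau)=F(\mathbb E\tau)+(\kappa-1)\operatorname{Var}\tau$ and $F'\le-1$, so $|\mathbb E\tau-K(a,q)|\le C\kappa^3/L$. Chebyshev's inequality and a union bound over the N sets finish the proof. □

### B. Mixtures of random blocks

For a function Φ on $[0,1]$, let $\|\Phi\|_\infty$ be its supremum norm there. Let $\|\Phi\|_K$ be the infimum of the total variations of signed measures μ with $\Phi(q)=\int K(a,q)\,d\mu(a)$. We will use Markov's inequality, $\|P'\|_\infty\le2n^2\|P\|_\infty$ for polynomials of degree at most n.

***Lemma 2.*** *A polynomial Φ of degree at most n with $\Phi(0)=0$ satisfies $\|\Phi\|_K\le6n^6e^{nh}\|\Phi\|_\infty$.*

*Proof.* For a polynomial A define

$$\mathcal KA(q)=\int_0^1A(a)\,\partial_aK(a,q)\,da=A(1)K(1,q)-\int_0^1A'(a)K(a,q)\,da. \tag{1}$$

Put $\beta(s)=\frac{(s-1)(\kappa-s)}{(\kappa-1)s}$. Substitution in F shows that, for $s\in[1,\kappa]$,

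$$a=\frac{s-1}{\kappa-1}+q\beta(s)\quad\Longrightarrow\quad K(a,q)=\frac{\kappa q}{\kappa-1}\Big(1-\frac1s\Big).$$

As s runs from 1 to κ, a runs from 0 to 1. Therefore

$$\mathcal KA(q)=\frac{\kappa q}{\kappa-1}\int_1^\kappa A\Big(\frac{s-1}{\kappa-1}+q\beta(s)\Big)\frac{ds}{s^2}.$$

Thus $A\mapsto(\mathcal KA)'$ maps polynomials to polynomials without raising the degree. Its kernel $\partial_a\partial_qK$ is symmetric, so the Legendre polynomials $\ell_j$ on $[0,1]$ are eigenfunctions. Comparing leading coefficients gives the eigenvalues

$$\lambda_j=(j+1)\int_1^\kappa\beta^j\frac{\kappa\,ds}{(\kappa-1)s^2}\ \ge\ (j+1)\int_1^{\sqrt\kappa}\beta^j\beta'\,ds=\rho^{j+1}.$$

Here we used $\beta'=(\kappa/s^2-1)/(\kappa-1)$ and $\beta(\sqrt\kappa)=\rho$.

Normalize $\|\ell_j\|_\infty=1$ and write $\Phi'=\sum_{j<n}c_j\ell_j$. Then $|c_j|\le(2j+1)\,2n^2\|\Phi\|_\infty$. The polynomial $A=\sum c_j\ell_j/\lambda_j$ satisfies $\mathcal KA=\Phi$ and $\|A\|_\infty\le2n^4e^{nh}\|\Phi\|_\infty$. Apply (1) and Markov's inequality. □

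The function we need to imitate is

$$\psi(q)=\frac{q}{1-q+q/\kappa}=\frac{q_0q}{q_0-q},\qquad q_0=\frac\kappa{\kappa-1}=\frac{1+\cosh h}2 .$$

Although $\psi(1)=\kappa$, a mixture of bounded norm matches it extremely well on $[0,p]$.

***Lemma 3.*** *Let $0<\gamma<\gamma_p$ and $D=e^{\gamma\sqrt\kappa}$. There are polynomials Φ and P vanishing at 0 such that*

$$\|\Phi\|_K\le C,\qquad\deg P\le D^3,\qquad\|P\|_\infty\le e^{-D},\qquad\max_{[0,p]}|\psi-\Phi-P|\le e^{-D^2}.$$

*Proof.* Write $q=\cos^2(\theta/2)$. Choose $p_1\in(p,1)$ and $\eta>0$ such that $\theta_1=2\arccos\sqrt{p_1}$ satisfies

$$\frac{\pi(\theta_1-\eta)}{4(1+\eta)}>\gamma. \tag{2}$$

Fix a smooth even periodic function $\chi(\theta)=\sum_{n\ge0}\chi_n\cos n\theta$ with $0\le\chi\le1$ and $\chi(0)=1$, supported within η of $2\pi\mathbb Z$.

Let φ be the probability density on $\mathbb R$ proportional to $\exp(-\cosh\omega t)$, where $\omega=\pi/(2(1+\eta)h)$. On $|\operatorname{Im}t|=h$ this exponential has modulus $\exp(-\cos(\omega h)\cosh(\omega\operatorname{Re}t))$, and $\cos(\omega h)$ is a positive constant. Shifting the contour in the Fourier integral gives $|\hat\varphi(n)|\le Ce^{-nh}$ for $n\ge0$.

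With $T_n$ and $U_n$ the Chebyshev polynomials, define

$$E(q)=\sum_{n\le D^2}\chi_n\hat\varphi(n)\,T_n(2q-1).$$

On $[0,1]$ this differs from $(\varphi*\chi)(\theta)$ by at most $Ce^{-hD^2}\le e^{-3D}$. For $q\le p_1$, (2) gives

$$0\le(\varphi*\chi)(\theta)\le\int_{|t|\ge\theta_1-\eta}\varphi\le C\exp\big(-\tfrac12\cosh(\omega(\theta_1-\eta))\big)\le e^{-3D}.$$

So $|E|\le2$ on $[0,1]$ and $|E|\le2e^{-3D}$ on $[0,p_1]$. By dominated convergence,

$$E(q_0)=\sum_{n\le D^2}\chi_n\hat\varphi(n)\cosh nh\longrightarrow\chi(0)=1\qquad(\kappa\to\infty).$$

Set $\Phi=\psi\cdot(1-E/E(q_0))$, which is a polynomial. For $z=2q-1$ and $z_0=\cosh h$,

$$\frac{T_n(z_0)-T_n(z)}{z_0-z}=U_{n-1}(z_0)+2\sum_{j=1}^{n-1}U_{n-1-j}(z_0)T_j(z).$$

For $j<n$ we have $0\le U_{n-1-j}(z_0)\le ne^{(n-1-j)h}$, and Lemma 2 gives $\|qT_j(2q-1)\|_K\le6n^6e^{(j+1)h}$. Since χ is smooth,

$$\|\Phi\|_K\le C\sum_n|\chi_n\hat\varphi(n)|\,n^8e^{nh}\le C\sum_n|\chi_n|n^8\le C .$$

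Finally, let $n_1=\lceil D^{5/2}\rceil$ and define the polynomial

$$\tilde\psi(q)=\psi(q)\big(1-(q/q_0)^{n_1}\big)\Pr\big[\operatorname{Bin}(n_1,q)\le n_1(p+p_1)/2\big].$$

It lies in $[0,\kappa]$ on $[0,1]$. By Hoeffding's inequality it is at most $\kappa e^{-cn_1}$ on $[p_1,1]$, and within $2\kappa e^{-cn_1}$ of ψ on $[0,p]$. Take $P=\tilde\psi E/E(q_0)$. Its degree is at most $D^2+2n_1$, its norm is at most $C\kappa e^{-3D}$, and $\psi-\Phi-P=(\psi-\tilde\psi)E/E(q_0)$. □

### C. Barriers

The algorithm receives exact answers, so approximate imitation is not enough. We remove the remaining discrepancy by interpolation.

***Lemma 4.*** *Let $\mathcal S\subseteq\{0,1\}^k$ have at most $2^d$ points. Every $f:\mathcal S\to[-1,1]$ agrees on $\mathcal S$ with a multilinear polynomial of degree at most d whose coefficients have absolute sum at most $(4k+4)^d$.*

*Proof.* We use the Sauer–Shelah induction. The claim is that if $|\mathcal S|<2^{d+1}$, then the indicator of any point equals, on $\mathcal S$, a signed sum of at most $(k+1)^d$ indicators of subcubes of codimension at most d. This is trivial if $k=0$ or $d=0$.

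Otherwise split $\mathcal S$ by the last coordinate. For a point in the smaller part, use the claim for $(k-1,d-1)$ and also fix the last coordinate. For a point in the other part, use the claim for $(k-1,d)$ on the projection of $\mathcal S$. Then subtract the expression for its neighbor in the smaller part, if there is one. This uses at most $k^d+k^{d-1}\le(k+1)^d$ terms.

Expand each subcube indicator into at most $2^d$ monomials and sum over the points. □

A *barrier* for sets $S_1,\dots,S_N$ is an admissible G together with vectors x and y such that

$$y^TG_{S_i}^{-1}x=0\quad\text{for all }i, \tag{3}$$

$$x^TG^{-1}x,\ \ y^TG^{-1}y,\ \ x^TG^{-1}y\in[1-C_0/\kappa,\ 1+C_0/\kappa],\qquad\|x\|^2,\|y\|^2\le C_0. \tag{4}$$

***Lemma 5.*** *Let $\gamma<\gamma_p$ and $2\le N\le\exp\exp(\gamma\sqrt\kappa)$. There are a constant $C_0=C_0(p,\gamma)\ge1$ and an integer M with $\kappa N\le M\le\kappa^9N^{C\log N}$ such that any N subsets of M neurons, each of size at most pM, have a barrier.*

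*Proof.* Put

$$d=\lceil\log_2(N+1)\rceil,\qquad L=\lceil(\kappa^3N2^{6d^2})^3\rceil,\qquad M=(N+3)L .$$

Choose $p'>p$ and $\gamma<\gamma'<\gamma_{p'}$. Take D, Φ and P from Lemma 3 for $(p',\gamma')$, and note that $d\log D=o(D)$. Add $S_0=\emptyset$ to the list of sets. Neurons that we do not use receive an identity block and zero entries of x and y.

*Step 1: reserve neurons for corrections.* While two distinct sets differ in at most $Nd$ neurons, discard those neurons from every set. This happens at most N times. Afterwards, distinct sets remain distinct on deleting any $Nd$ further neurons. Let $\mathcal E$ be the space of functions on the distinct sets that vanish at ∅. Its dimension is at most N.

For a set X of t neurons, $1\le t\le d$, the function $1_X(S)=1[X\subseteq S]$ is a response on X of cost at most $3^d$. To see this, take the tridiagonal matrix with diagonal 3 and off-diagonal −1, and take $x=e_1$, $y=e_t$. The cost is at most 1. The response is 0 unless $X\subseteq S$, in which case it is the reciprocal of the determinant and so at least $3^{-t}$.

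By Lemma 4, the functions $1_X$ span $\mathcal E$ even if X must avoid $Nd$ given neurons. No constant term is needed, because the functions vanish at ∅. So we can greedily choose disjoint sets $X_j$ whose functions form a basis of $\mathcal E$. Among all such choices, take one with the largest absolute determinant. Define the norm

$$\Big\|\sum_jc_j1_{X_j}\Big\|_*=3^d\sum_j|c_j| .$$

Each $f\in\mathcal E$ agrees with a response on $\bigcup X_j$ of cost at most $\|f\|_*$.

Let Ω′ consist of the neurons neither discarded nor reserved. For $X\subseteq\Omega'$ with $1\le|X|\le d$, Cramer's rule and maximality show that $1_X$ has all basis coefficients in $[-1,1]$. Hence $\|1_X\|_*\le N3^d\le6^d$. If $f\in\mathcal E$ depends on at most k neurons of Ω′, Lemma 4 now gives

$$\|f\|_*\le(24(k+1))^d\max|f|. \tag{5}$$

Some set of at most N neurons of Ω′ distinguishes all the distinct sets. Consequently

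$$\|f\|_*\le2^{6d^2}\max|f|\qquad\text{for every }f\in\mathcal E. \tag{6}$$

*Step 2: pay for P.* Let $q_i$ be the density of $S_i$ in Ω′. We have removed at most $2N^2d=o(M)$ neurons, so $q_i\le p'$.

Put $n=\lfloor D^3\rfloor$ and $k=n^4$. The Bernstein operator $B_kQ(q)=\mathbb E\,Q(\operatorname{Bin}(k,q)/k)$ preserves the polynomials of degree at most n. On them it satisfies

$$\|B_kQ-Q\|_\infty\le\|Q''\|_\infty/(8k)\le\|Q\|_\infty/2 .$$

Thus $P=B_kQ$ for some Q with $\|Q\|_\infty\le2e^{-D}$ and $Q(0)=0$. Sampling k neurons of Ω′ independently expresses $S_i\mapsto P(q_i)$ as an average of functions covered by (5). Therefore

$$\|(P(q_i))_i\|_*\le2\,(24(D^{12}+1))^d\,e^{-D}\le1. \tag{7}$$

*Step 3: pay for Φ.* By Carathéodory's theorem in $\mathbb R^N$, there are $a_l\in[0,1]$ and $\mu_l$ with

$$\Phi(q_i)=\sum_{l=1}^{N+1}\mu_lK(a_l,q_i)\quad\text{for all }i,\qquad\sum_l|\mu_l|\le C .$$

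Choose disjoint sets $\Omega_0,\dots,\Omega_{N+1}\subseteq\Omega'$ of size L, in each of which every $S_i$ has density within $L^{-1/3}$ of $q_i$. A random choice works, by Hoeffding's inequality for sampling without replacement. For $l\ge1$, let $f_l$ be the response on $\Omega_l$ supplied by Lemma 1 for $a_l$. Let $\hat q_i$ be the density of $S_i$ in $\Omega_0$.

The remainder

$$f(S_i)=\psi(\hat q_i)-\sum_l\mu_lf_l(S_i)-P(q_i)$$

belongs to $\mathcal E$. Since $|\psi'|\le C$ on $[0,(1+p')/2]$, we have

$$\max|f|\le CL^{-1/3}+C\kappa^3\sqrt{N/L}+e^{-D^2}\le C2^{-6d^2}.$$

By (6) and (7), the values $f(S_i)+P(q_i)$ are those of a response on $\bigcup X_j$ of cost at most C. Adding the $\mu_lf_l$, we obtain a response of cost at most C that avoids $\Omega_0$ and equals $\psi(\hat q_i)$ exactly on each $S_i$.

*Step 4: cancel.* Multiply this response by $-1/\kappa$, and let $(B,x',y')$ realize the result at cost at most $C/\kappa$. Since $B\preceq\kappa I$, both $\|x'\|^2$ and $\|y'\|^2$ are at most C.

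On $\Omega_0$ let e be the constant unit vector and $A=\kappa I-(\kappa-1)ee^T$. Then $e^TA^{-1}e=1$ and $e^TA_{S_i}^{-1}e=\psi(\hat q_i)/\kappa$. So $G=A\oplus B$, $x=e\oplus x'$ and $y=e\oplus y'$ satisfy (3) and (4). □

### D. Proof of Theorem 1(a)

Choose $\eta>0$ so small that $p_1=p/(1-\eta)+\eta<1$ and $\gamma_1=\gamma/\sqrt{1-\eta}<\gamma_{p_1}$. We use Lemma 5 with parameters $p_1$, $\gamma_1$ and $(1-\eta)\kappa$. Put $\sigma=\eta\kappa/(4C_0)$.

An adversary will install one barrier per round. Start with $G^{(0)}=I$ and $b=x_0=y_0=e_1$, and mark neuron 1 as used. Define the *witness* of a training request to be its answer, and the witness of a multiplication request to be its input. Changing G preserves an answer as long as it preserves the product of G with that witness. We maintain the following invariant:

> After round k, the matrix $G^{(k)}$ is consistent with all answers, and $y_k$ is orthogonal to all witnesses.

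*Installing a barrier.* The earlier answers determine the sets $S_i$ and vectors $v_i$ requested in round k. Choose $9rN^2$ disjoint groups of M unused neurons, in each of which every $S_i$ has density at most $p_1$. The assumption on m ensures that at most $\eta m$ neurons are ever used. Hoeffding's inequality then shows that the groups can be chosen one after another.

Let J be their union. Place a barrier $(B_j,x^{(j)},y^{(j)})$ on group j, and put $B=\bigoplus B_j$. For every unit vector ξ, the matrix B and the vectors

$$x_k=\sum_j\xi_jx^{(j)},\qquad y_k=\sum_j\xi_jy^{(j)}$$

satisfy (3) and (4).

Let $\mathcal V$ be the span of the earlier witnesses restricted to J. Let $\mathcal V'$ be the span of $\mathcal V$, $B\mathcal V$ and the restrictions of the new $v_i$. Then $\dim\mathcal V'\le2rN$. Choose ξ so that

$$x_k,\ \ y_k,\ \ B_S^{-1}x_k,\ \ B_S^{-1}y_k\ \perp\ \mathcal V'\qquad\text{for }S\in\{S_1,\dots,S_N,J\}. \tag{8}$$

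This is possible because (8) imposes at most $(2N+4)\,2rN\le8rN^2$ homogeneous linear conditions.

Let Π project onto $\mathcal V$, and put $\tilde B=\Pi+(I-\Pi)B(I-\Pi)$. Its spectrum lies in $[1,(1-\eta)\kappa]$. It is the identity on $\mathcal V$ and agrees with B on vectors orthogonal to $\mathcal V'$. By (8), $\tilde B_S^{-1}$ and $B_S^{-1}$ therefore agree on $x_k$ and $y_k$ for each listed S. So $(\tilde B,x_k,y_k)$ still satisfies (3) and (4).

Form $G^{(k)}$ from $G^{(k-1)}$ by replacing the identity block on J with $\tilde B$ and adding the link

$$\sigma z_kz_k^T,\qquad z_k=y_{k-1}-x_k .$$

Both changes annihilate the earlier witnesses. Answer round k using $G^{(k)}$.

By (8), $y_k$ is orthogonal to the earlier witnesses and to the new multiplication inputs. For a new training answer, the equations in the rows $S_i\cap J$ show that its restriction to J is $\tilde B_{S_i}^{-1}(v_i|_J+tx_k)$ for some scalar t. This is orthogonal to $y_k$ by (3) and (8). The invariant is maintained.

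*Two indistinguishable networks.* After round r, both $G=G^{(r)}$ and $G'=G+\sigma y_ry_r^T$ are consistent with every answer. Put $z_{r+1}=y_r$. Vectors $z_k$ with indices of equal parity have disjoint supports, and $\|z_k\|^2\le2C_0$. So the links together have norm at most $4C_0\sigma=\eta\kappa$, and both matrices are admissible.

*Their output weights are far apart.* Define

$$s_k=b^T(G^{(k)})^{-1}b,\qquad u_k=b^T(G^{(k)})^{-1}y_k,\qquad t_k=y_k^T(G^{(k)})^{-1}y_k .$$

All three equal 1 for $k=0$. With $\tilde B$ the block of round k and $\Delta=t_{k-1}+x_k^T\tilde B^{-1}x_k+1/\sigma$, the Sherman–Morrison formula gives

$$u_k=\frac{u_{k-1}\,x_k^T\tilde B^{-1}y_k}{\Delta},\qquad t_k=y_k^T\tilde B^{-1}y_k-\frac{(x_k^T\tilde B^{-1}y_k)^2}{\Delta}.$$

By (4), for a suitable $\delta=C/\sqrt\kappa$,

$$u_k\ge\frac{e^{-\delta^2}u_{k-1}}{1+t_{k-1}},\qquad t_k\le\frac{t_{k-1}}{1+t_{k-1}}+\delta^2 .$$

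Induction yields $t_k\le1/(k+1)+2\delta$, using $2\delta/(1+2\delta)+\delta^2\le2\delta$. Conditions (4) are symmetric in x and y, so reading the chain backwards gives the same bound for $s_r$ as for $t_r$. Also $1+t_{k-1}\le(1+1/k)(1+2\delta)$. Hence

$$s_r,\,t_r\le\frac{e^{4\delta r}}{r+1},\qquad u_r\ge\frac{e^{-3\delta r}}{r+1},\qquad t_r\ge\frac{u_r^2}{s_r}\ge\frac{e^{-10\delta r}}{r+1}.$$

The last bound gives $1+1/(\sigma t_r)\le e^{11\delta r}$. Therefore

$$\zeta_0:=\frac{u_r}{\sqrt{s_rt_r}}\cdot\frac{\sigma t_r}{1+\sigma t_r}\ge e^{-18\delta r}.$$

Let W and W′ be the two output weights. One more use of Sherman–Morrison gives

$$\|W\|_G^2=s_r,\qquad\|W-W'\|_G=\zeta_0\sqrt{s_r},\qquad\|W'\|_{G'}^2\le(1-\zeta_0^2)s_r .$$

The algorithm returns the same estimate on both instances. Suppose both errors are at most ε. Since $G\preceq G'$, the triangle inequality gives $\zeta_0\le\varepsilon\big(1+\sqrt{1-\zeta_0^2}\big)$. This proves (a). □

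### E. Proof of Theorem 1(b)

Choose $\eta\in(0,p)$ with $\gamma_{p-\eta}/(1-\eta)<\gamma$. Divide the neurons into $g=\lfloor e^{\gamma\sqrt\kappa}\rfloor$ groups of size at most $2m/g$. Let $\mathcal S$ be the family of unions of groups having size at most pm. It has at most $2^g$ members.

Let $\mathcal F$ be the convex hull of the functions $S\mapsto u^TG_S^{-1}v$, over admissible G and unit vectors u and v. It is symmetric, and its members are bounded by 1. We claim that

$$f\in\mathcal F\text{ and }f|_{\mathcal S}=0\quad\Longrightarrow\quad|f(\{1,\dots,m\})|\le e^{-\kappa}/\kappa. \tag{9}$$

Include each group independently with probability $q=\cos^2(\theta/2)$, and let $\bar f(\theta)$ be the expected value of f. For $t\in[1,\kappa]$,

$$\frac1t=\frac1{\sqrt\kappa}\Big(1+2\sum_{j\ge1}\rho^j\,T_j\Big(\frac{\kappa+1-2t}{\kappa-1}\Big)\Big).$$

Apply this to the principal submatrix on S. Term j has norm at most $2\rho^j/\sqrt\kappa$ and is a linear combination of the matrices $\Pi_S(G\Pi_S)^i$ with $i\le j$. Its expectation is thus a trigonometric polynomial in θ of degree at most $j+1$. Off the real axis, such a polynomial is bounded by $e^{(j+1)|\operatorname{Im}\theta|}$ times its real supremum. Summing over j shows that $\bar f$ is even, analytic and bounded by a constant $C_1\ge1$ on the strip $|\operatorname{Im}\theta|\le h_1:=(1-\eta)h$.

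Let $\theta_0=2\arccos\sqrt{p-\eta}$. If f vanishes on $\mathcal S$, Hoeffding's inequality gives $|\bar f|\le e^{-\eta^2g}$ on $[\theta_0,\pi]$. So the subharmonic function $w=\log(|\bar f|/C_1)$ is at most 0 on the strip and at most $-\eta^2g$ on this segment.

Write $\theta=s+it$, $\omega=\pi/(2h_1)$ and $s_0=\theta_0+h_1$. On the rectangle $[\theta_0,\theta_0+2h_1]\times[0,h_1]$, the maximum principle gives

$$w\le-\eta^2g\,\sin(\omega(s-\theta_0))\,\frac{\sinh(\omega(h_1-t))}{\sinh(\pi/2)}.$$

Using symmetry, $\sinh z\ge\sin z$ for $z\ge0$, and $\sinh(\pi/2)<3$, we get

$$w(\pm s_0+it)\le-\tfrac13\eta^2g\cos\omega t\qquad(|t|\le h_1).$$

Comparison with the harmonic function $\cosh(\omega s)\cos(\omega t)$ on $[-s_0,s_0]\times[-h_1,h_1]$ now yields

$$w(0)\le-\frac{\eta^2g}{3\cosh\omega s_0},\qquad\omega s_0=\Big(\frac{\gamma_{p-\eta}}{1-\eta}+o(1)\Big)\sqrt\kappa .$$

Hence $w(0)\le-e^{c\sqrt\kappa}$. Since $\theta=0$ selects every neuron, (9) follows.

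Give the span of $\mathcal F$ the norm defined by the gauge of $\mathcal F$. By (9), evaluation at the whole network has norm at most $e^{-\kappa}/\kappa$ on the subspace of functions vanishing on $\mathcal S$. Extend this restriction by the Hahn–Banach theorem. The difference between the evaluation and the extension vanishes on that subspace, so it is a linear combination of evaluations on $\mathcal S$.

Its coefficients $c_S$ satisfy, in operator norm and for every admissible G,

$$\Big\|G^{-1}-\sum_{S\in\mathcal S}c_SG_S^{-1}\Big\|\le e^{-\kappa}/\kappa .$$

Finally $\|v\|_G\le\sqrt\kappa\|v\|$ and $\|b\|\le\sqrt\kappa\|W\|_G$, so the error is at most $e^{-\kappa}$. □

## IV. Applications of the Theorem

In this section N and m satisfy the hypotheses of Theorem 1(a).

### A. Hierarchical Network Training

Take $p=1/2$. In the balanced hierarchy of [1], every node below the root is an allowed subnetwork. Theorem 1 therefore measures the difficulty of the final merge alone.

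Suppose the matrix Z is dropped and N overlapping subnetworks are trained instead. The case $r=1$ shows that every deterministic function of their output weights has worst-case error at least $1-O(\kappa^{-1/4})$. Asymptotically this is no better than returning zero. The same bound holds for the linear combination that minimizes the training objective, since computing it takes only one further round of multiplications. Above the threshold, Z can be replaced by scalars that do not depend on the data.

### B. Incremental and Iterative Network Training

An incremental method can avoid the Schur complement by fitting new neurons to the current residual and later revisiting old ones. Each such step is a multiplication followed by a training request. For $\varepsilon\le1/4$, every deterministic schedule needs $\Omega(\sqrt\kappa\log(1/\varepsilon))$ steps, even if it refits N subnetworks at a time.

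Subnetworks can also be combined into a preconditioner, as in overlapping additive Schwarz methods. A single barrier rules out more than a constant worst-case gain.

***Corollary 1.*** *For any N sets of size at most pm, there is an admissible G such that every positive definite $\mathcal M=\sum_ic_iG_{S_i}^{-1}$ satisfies $\lambda_{\max}(\mathcal MG)/\lambda_{\min}(\mathcal MG)\ge c\kappa$. The coefficients may have either sign and may depend on G.*

*Proof.* Place one barrier on a group chosen as in Section III-D, and put the identity elsewhere. By (3), the form $v^T\mathcal Mv$ takes the same value at $x+y$ and $x-y$. By (4), the form $v^TG^{-1}v$ is at least 3 at the first vector and at most $C/\kappa$ at the second. Compare the two Rayleigh quotients. □

## V. Conclusions

In the worst case, the Schur complement step of [1] cannot be replaced by a few rounds of subnetwork training unless the number of subnetworks is doubly exponential in $\sqrt\kappa$. For subnetworks holding a fraction p of the neurons, the round complexity falls from that of conjugate gradients to one at $\log\log N=(\frac\pi2\arccos\sqrt p+o(1))\sqrt\kappa$.

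The lower bound concerns deterministic algorithms, worst-case data and a common regularization parameter. It requires a width quasi-polynomial in N. Whether polynomial width suffices, and whether randomized algorithms have the same threshold, remain open.
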